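\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\FF}{\mathcal F}
\newcommand{\one}{\mathbf 1}
\newcommand{\bY}{\mathbf Y}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\bz}{\mathbf z}
\newcommand{\bxi}{\boldsymbol\xi}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\title{The minimax constant for estimating the covariance matrix of a locally stationary time series}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
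We determine the asymptotic minimax risk, including its constant, for estimating in operator norm the covariance matrix of a locally stationary time series with an unknown trend. In the nonlinear model of Dette and Wu (2020) the risk is an explicit multiple of $n^{-2/5}(\log n)^{9/10}$, provided that the errors have more than $18/5$ moments and the trend has a H\"older exponent above $1/5$. Neither threshold can be lowered: we also find the exact order of the risk for every moment index $q>2$ and every H\"older exponent. The estimator yields improved error bounds for linear prediction.
\end{abstract}

\section{Introduction}

The best linear forecast of a time series is determined by its mean and its covariance matrix, and in practice both have to be estimated from a single stretch of data. For stationary processes the covariance matrix is Toeplitz, and its estimation in operator norm is well understood [see Wu and Pourahmadi (2009), McMurry and Politis (2010) and Xiao and Wu (2012), and Cai et al.\ (2013) for minimax rates in the Gaussian case]. Long records are often better described by locally stationary processes [see Dahlhaus (1997) and Zhou and Wu (2009)], for which the Toeplitz structure is lost.

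Dette and Wu (2020) studied the model
\begin{equation}\label{model}
X_i=\mu(i/n)+\epsilon_i,\qquad i=1,\dots,n,
\end{equation}
where $\mu$ has a Lipschitz second derivative and the errors are locally stationary with $q$ moments and geometrically decaying dependence. They estimated
\[
\Sigma_n=\big(\Cov(X_a,X_b)\big)_{1\le a,b\le n}
\]
by smoothing products of residuals and banding the result. Their Theorem 3.2, on which their prediction theory rests, bounds the error in operator norm. With the best bandwidths this bound is of order $n^{-2q/(5q+4)}$ up to logarithms, for example $n^{-1/3}$ if $q=4$.

The closest other work is that of Ding and Zhou (2020), who obtained operator norm bounds for a sieve estimator of $\Sigma_n^{-1}$ for centered series with $q>4$. They allow polynomially decaying dependence and other degrees of smoothness, which we do not consider. Ding and Zhou (2023) developed the corresponding theory of autoregressive approximation and forecasting. Cui et al.\ (2020) estimated individual auto-covariance functions under eight moments, removing an irregular trend by differences. Xu et al.\ (2026) gave entrywise bounds for robust auto-covariance estimators of vector series under four moments. We are not aware of a published minimax lower bound for the operator norm in model \eqref{model}.

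In this paper we find the minimax risk under the conditions that Dette and Wu impose on the errors. The trend need only be H\"older continuous with an exponent $\alpha\in(0,1]$. If $q>18/5$ and $\alpha>1/5$, the risk is asymptotically equal to
\[
C^*\,n^{-2/5}(\log n)^{9/10}
\]
with an explicit constant $C^*$, and Gaussian moving averages without trend are least favourable. For arbitrary $q>2$ and $\alpha$ the risk is of exact order
\begin{equation}\label{rate}
\bar r_n=\frac{(\log n)^{9/10}}{n^{2/5}}
+\Big(\frac{\log n}{n}\Big)^{\frac{4(q-2)}{5q-2}}
+\Big(\frac{\log n}{n}\Big)^{2\alpha}\log n ,
\end{equation}
and this order is attained without knowledge of $q$ and $\alpha$.

Several ingredients are classical. The optimal recovery kernel and the prior with many independent signs come from the work of Korostelev (1993) and Donoho (1994) on regression in the supremum norm. Long difference sequences were used by Hall et al.\ (1990), and the effect $n^{-2\alpha}$ of a rough mean on variance estimation with independent errors was found by Wang et al.\ (2008). The median of means goes back to Nemirovsky and Yudin (1983), and rare large values are a standard source of lower bounds [see Devroye et al.\ (2016)]. What has to be shown here is that, with a growing number of lags, nonlinearity, heavy tails and the trend all leave the leading constant unchanged.

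Section \ref{sec2} describes the model. Section \ref{sec3} contains the estimator and the two minimax theorems, and Section \ref{sec4} applies them to prediction. The proofs are collected in Section \ref{sec5}.

\section{Locally stationary processes}\label{sec2}

Write $|\cdot|$ for the Euclidean norm, $\rho(\cdot)$ for the operator norm and $\|X\|_q=(\E|X|^q)^{1/q}$. Let $(\varepsilon_i)_{i\in\mathbb Z}$ be independent and identically distributed, with an arbitrary law, and put $\FF_i=(\dots,\varepsilon_{i-1},\varepsilon_i)$. As in Zhou and Wu (2009), the errors in \eqref{model} have the form
\[
\epsilon_i=G(i/n,\FF_i).
\]
Let $\FF_i^*$ arise from $\FF_i$ by replacing $\varepsilon_0$ with an independent copy. The dependence measure of Wu (2005), the local auto-covariances and the local spectrum are
\begin{gather*}
\delta_q(i)=\sup_t\|G(t,\FF_i)-G(t,\FF_i^*)\|_q,\\
\gamma_k(t)=\E\, G(t,\FF_0)G(t,\FF_k),\qquad
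f(t,\omega)=\sum_{k\in\mathbb Z}\gamma_k(t)\cos k\omega .
\end{gather*}
Fix $q>2$, $\alpha\in(0,1]$, $\chi\in(0,1)$ and $B,D,\bar f>0$. Let $\mathcal P$ be the class of all models \eqref{model} that satisfy the following conditions for all $s,t\in[0,1]$.
\begin{description}
\item[(M)] $|\mu(t)-\mu(s)|\le B|t-s|^\alpha$.
\item[(L1)] $\E\, G(t,\FF_0)=0$ and $\|G(t,\FF_0)\|_q\le B$.
\item[(L2)] The map $t\mapsto G(t,\FF_0)$ has a derivative $\dot G$ in $L^2$, and
$\|\dot G(t,\FF_0)-\dot G(s,\FF_0)\|_2\le D|t-s|$.
\item[(L3)] $\delta_q(i)\le B\chi^i$ for all $i\ge0$.
\item[(L4)] $f(t,\omega)\le\bar f$ for all $\omega$.
\end{description}
Conditions (L1)--(L3) are those of Dette and Wu (2020) with the constants named, and (M) is weaker than their assumption on the trend. Condition (L4) only names one more constant, because (L3) implies that $f$ is bounded. We take $B>(2\bar f)^{1/2}\|N(0,1)\|_q$, so that Gaussian white noise with variance $\bar f$ satisfies (L1) and (L3) with strict inequalities.

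With the loss used by Dette and Wu, the minimax risk is
\[
\mathcal R_n=\inf_{\tilde\Sigma}\,\sup_{\mathcal P}\|\rho(\tilde\Sigma-\Sigma_n)\|_{q/2},
\]
where $\tilde\Sigma$ ranges over all estimators based on $X_1,\dots,X_n$. Our upper bounds are proved in $L^q$ and our lower bounds in probability. Hence $q/2$ may be replaced by any exponent in $[1,q]$.

\section{Covariance matrix estimation}\label{sec3}

Throughout we put
\[
\lambda=\frac{\log n}{n},\qquad r_n^*=n^{-2/5}(\log n)^{9/10},\qquad A_\chi=\frac{2}{5\log(1/\chi)} .
\]
Let $\mathcal H$ be the set of functions on $\mathbb R$ whose derivative is Lipschitz with constant $1$. Among all $g\in\mathcal H$ with $g(0)=1$, the integral $\int g^2$ has a minimizer $\varphi$, which is even and vanishes outside a bounded interval $[-a_0,a_0]$. This is Fuller's problem [see Leonov (1997, 1999)]. We write
\[
I_1=\int\varphi,\qquad I_2=\int\varphi^2\approx1.528 .
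\]
By convexity, $\int\varphi g\ge I_2$ for every square integrable $g\in\mathcal H$ with $g(0)=1$. Integrability is not needed, since every $g\in\mathcal H$ agrees on $[-a_0,a_0]$ with a compactly supported member of $\mathcal H$. Applying the inequality to $1\pm(g-g(0))$ gives $I_1\ge I_2$ and
\begin{equation}\label{recovery}
\Big|\frac1{I_1}\int\varphi g-g(0)\Big|\le1-\frac{I_2}{I_1}\qquad(g\in\mathcal H).
\end{equation}

The estimator has three fixed tuning constants $A\ge A_\chi$, $A'>0$ and $m\in\mathbb N$. The width of the band and the main bandwidth are
\[
l=\lceil A\log n\rceil,\qquad h=A'\lambda^{1/5}.
\]
In particular $\chi^l\le n^{-2/5}$. For large $n$ we proceed in three steps.

\medskip\noindent\emph{Removing the trend.}
Let $d=6l$, $b_0=(1+1/m)^{-1/2}$ and $b_1=\dots=b_m=-b_0/m$, so that $\sum b_r=0$ and $\sum b_r^2=1$. For $0\le k\le l$ define
\[
Y_s=\sum_{r=0}^m b_rX_{s-rd},\qquad \bY_{s,k}=(Y_s,Y_{s+k}).
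\]

\noindent\emph{Splitting products by size.}
Fix a smooth odd function $\psi$ with $0\le\psi'\le1$ that equals the identity on $[-1,1]$ and is constant on $[2,\infty)$. Put $\psi_M(x)=M\psi(x/M)$, $P_M(x,y)=\psi_M(x)\psi_M(y)$ and $M_{jk}=2^j(1+k)^4$. The layers of the product $xy$ are
\[
F_{0k}=P_{M_{0k}},\qquad F_{jk}=P_{M_{jk}}-P_{M_{j-1,k}}\quad(j\ge1).
\]
Layer $j\ge1$ is given the bandwidth $h_j=(4^j\lambda)^{1/5}$. We stop at $J=\max\{j:h_j\le1\}$.

\medskip\noindent\emph{Smoothing.}
Choose a grid $\mathcal T$ of multiples of $1/n$ in $[0,1]$ that contains $0$ and $1$ and has spacings between $n^{-1/5}/\log n$ and $2n^{-1/5}/\log n$. For $t=i/n\in\mathcal T$, an interval $\mathcal I$ of positive integers and a sequence $(\xi_s)$, let
\[
\mathcal E_{t,\mathcal I}\,\xi=\frac1{\#\mathcal I}\sum_{r\in\mathcal I}\big(3\xi_{i\pm r}-3\xi_{i\pm2r}+\xi_{i\pm3r}\big),
\]
with the upper sign if $t\le1/2$ and the lower sign otherwise. Put $K=\lceil\log n\rceil$. For $1\le j\le J$ and $1\le g\le K$ let
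\[
N_j=\Big\lfloor\frac{nh_j}{90K}\Big\rfloor,\qquad
\mathcal I_{jg}=\big((8K+2g-2)N_j,\,(8K+2g-1)N_j\big]\cap\mathbb N,
\]
and define $\hat\gamma_{jk}(t)$ as the lower median of the $K$ numbers $\mathcal E_{t,\mathcal I_{jg}}F_{jk}(\bY_{\cdot,k})$.

For the lowest layer, call $t\in\mathcal T$ an interior point if $2a_0h\le t\le1-2a_0h$, and a boundary point otherwise. With $N_0=\lfloor n^{4/5}\rfloor$ and $\mathcal I_0=(8N_0,9N_0]\cap\mathbb N$, set
\[
\hat\gamma_{0k}(t)=
\begin{cases}
\displaystyle\frac1{nhI_1}\sum_s\varphi\Big(\frac{s/n-t}{h}\Big)F_{0k}(\bY_{s,k})&\text{at interior points},\\[2ex]
\mathcal E_{t,\mathcal I_0}F_{0k}(\bY_{\cdot,k})&\text{at boundary points}.
\end{cases}
\]
Finally, let $\hat\gamma_k=\sum_{j=0}^J\hat\gamma_{jk}$ on $\mathcal T$, interpolate linearly between grid points, and define
\begin{equation}\label{est}
\hat\Sigma_n=\Big(\hat\gamma_{|a-b|}\Big(\frac{a+b}{2n}\Big)\one(|a-b|\le l)\Big)_{1\le a,b\le n}.
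\end{equation}

\begin{theorem}\label{thm1}
If $q>18/5$ and $\alpha>1/5$, then
\[
\lim_{n\to\infty}\frac{\mathcal R_n}{r_n^*}=C^*:=\frac{2\,(2\bar f/5)^{9/10}\,D^{1/5}}{I_2^{2/5}\sqrt{\log(1/\chi)}} .
\]
For $A=A_\chi$, $A'=(2\bar f/(5I_2D^2))^{1/5}$ and every $m$, the estimator \eqref{est} satisfies
\[
\limsup_{n\to\infty}\ \sup_{\mathcal P}\frac{\|\rho(\hat\Sigma_n-\Sigma_n)\|_q}{r_n^*}\le\Big(1+\frac1m\Big)C^* .
\]
\end{theorem}

The constant does not depend on $q$, $\alpha$ or $B$. By a diagonal argument it is attained when $m$ tends to infinity slowly enough. The next result covers all parameters. It shows that $\mathcal R_n/r_n^*\to\infty$ if $q<18/5$ or $\alpha\le1/5$.

\begin{theorem}\label{thm2}
Let $q>2$ and $\alpha\in(0,1]$, and let $\bar r_n$ be given by \eqref{rate}. For any fixed $A\ge A_\chi$, $A'>0$ and $m\in\mathbb N$ there are constants $c,C>0$ such that, for all large $n$,
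\[
c\,\bar r_n\le\mathcal R_n\le\sup_{\mathcal P}\|\rho(\hat\Sigma_n-\Sigma_n)\|_q\le C\,\bar r_n .
\]
\end{theorem}

\begin{remark}\
\begin{itemize}
\item[(a)] Under the assumptions of Dette and Wu (2020) we have $\alpha=1$, and the exponent of $1/n$ in $\bar r_n$ is $\min\{2/5,\,4(q-2)/(5q-2)\}$. It exceeds their exponent $2q/(5q+4)$ for every $q>q_0=1+\sqrt{21/5}\approx3.05$. For $2<q<q_0$, our lower bound, which uses only models with $\mu=0$, shows that their bound cannot hold uniformly over the class. Their proof applies a moment inequality in $L^{q/2}$ in a form that requires $q\ge4$.
\item[(b)] The threshold $18/5$ has a simple source. A layer of level $M$ has variance $O(M^{4-q})$. Because (L2) constrains the filter and not just the covariances, the mean of this layer has curvature $O(M^{1-q/2})$ in $t$. The bandwidth $(M^2\lambda)^{1/5}$ balances the two for every $q$ and leaves the error $\lambda^{2/5}M^{9/5-q/2}$.
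\item[(c)] The estimator in Theorem \ref{thm2} needs only an upper bound for $\chi$, whereas the tuning in Theorem \ref{thm1} uses $\chi$, $D$ and $\bar f$. At $q=18/5$ and $\alpha>1/5$ the order is still $r_n^*$, but we do not determine the constant. The construction is designed for the asymptotic theory, and we make no claim about small samples.
\end{itemize}
\end{remark}

\section{Prediction}\label{sec4}

For prediction the covariance matrix has to be inverted, and we add the usual condition.
\begin{description}
\item[(E1)] The smallest eigenvalue of $\Sigma_n$ is at least $\eta$, for a constant $\eta>0$.
\end{description}

\begin{corollary}\label{cor}
Under the conditions of Theorem \ref{thm2} and (E1), $\rho(\hat\Sigma_n^{-1}-\Sigma_n^{-1})=O_\PP(\bar r_n)$.
\end{corollary}

We predict $X_n$ from $X_1,\dots,X_{n-1}$. An earlier index $n'\ge cn$ is covered by rescaling time, which maps $\mathcal P$ into itself. The best linear predictor has the form
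\[
X_n^{\rm Pred}=\mu(1)+\sum_{s=1}^{n-1}a_s\epsilon_{n-s}.
\]
The estimates $\hat\gamma_k(1)$ do not involve $X_n$. Put $\hat\gamma_k(1)=0$ for $k>l$, and let $\hat a_1,\dots,\hat a_{l^2}$ solve
\[
\sum_{s=1}^{l^2}\hat\gamma_{|u-s|}(1)\,\hat a_s=\hat\gamma_u(1),\qquad u=1,\dots,l^2 .
\]
All other $\hat a_s$ are zero, and we take $\hat{\mathbf a}=0$ if the system is singular. Given an estimator $\hat\mu$ of $\mu(1)$, define
\[
\hat X_n^{\rm Pred}=\hat\mu+\sum_s\hat a_s(X_{n-s}-\hat\mu).
\]

\begin{theorem}\label{thm3}
Suppose that the conditions of Theorem \ref{thm2} and (E1) hold.
\begin{itemize}
\item[(a)] The coefficient vectors satisfy $|\hat{\mathbf a}-\mathbf a|=O_\PP(\bar r_n)$.
\item[(b)] We have $\hat X_n^{\rm Pred}-X_n^{\rm Pred}=O_\PP(\bar r_n+n^{-\alpha})+O_\PP(1)\,|\hat\mu-\mu(1)|$. If $\mu$ has a Lipschitz derivative and $\hat\mu=\mathcal E_{1,\mathcal I_0}X$, the right side is $O_\PP(\bar r_n)$.
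\end{itemize}
\end{theorem}

\begin{remark}
Theorem 4.1(b) of Dette and Wu (2020) treats autoregressive errors of finite order under three further conditions (P1)--(P3), and its proof loses a factor $n^{1/q}$. Part (b) above needs none of these assumptions and has no such loss. We do not claim that the rates in Theorem \ref{thm3} are minimax.
\end{remark}

\section{Appendix: Proofs}\label{sec5}

Constants $c,C$ depend only on the parameters of $\mathcal P$ and on $A,A',m,\psi$. All estimates are for large $n$ and are uniform over $\mathcal P$, time points, layers, lags $0\le k\le l$ and frequencies. We write $\sd$ for the standard deviation, $\langle a\rangle$ for the distance from $a$ to $d\mathbb Z$, and
\[
\kappa=\frac q2-1,\qquad\beta=\frac{4\kappa}{5\kappa+4}=\frac{4(q-2)}{5q-2},\qquad
u_n=\begin{cases}\lambda^\beta,&q<18/5,\\ r_n^*,&q=18/5,\\ \lambda^{2/5},&q>18/5.\end{cases}
\]
Note that $q=18/5$ corresponds to $\kappa=4/5$ and $\beta=2/5$. With $c_0=1$ and $c_k=2\cos k\omega$ for $k\ge1$, the main quantity to be bounded is
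\[
\mathcal D_n=\max_{t\in\mathcal T}\ \sup_\omega\Big|\sum_{k=0}^lc_k\big(\hat\gamma_k(t)-\gamma_k(t)\big)\Big| .
\]
For the inequalities of Efron--Stein and Bernstein we refer to Boucheron et al.\ (2013).

\subsection{Some auxiliary results}

By (L1) and (L2), $\|\dot G(t,\FF_0)\|_2\le C$, and $\gamma_k'$ is Lipschitz with constant $C$. Put
\[
G^{[p]}(t,\FF_i)=\E\big[G(t,\FF_i)\mid\varepsilon_{i-p+1},\dots,\varepsilon_i\big],\qquad G^{[0]}=0 .
\]
Jensen's inequality gives $\|G^{[p+1]}-G^{[p]}\|_q\le\delta_q(p)$. Therefore
\begin{equation}\label{decay}
\|G-G^{[p]}\|_q\le C\chi^p,\qquad|\E\, G(t,\FF_a)G(t',\FF_b)|\le C\chi^{|a-b|}.
\end{equation}

We first replace $G$ by $G^{[5l]}$. Conditional expectation preserves (L1)--(L3) with the same constants. As $\chi^{5l}\le n^{-2}$, the spectrum and $\Sigma_n$ change by $O(ln^{-2})$. The largest change of an observation has $L^q$ norm $O(n^{1/q-2})$. Moreover, $F_{jk}$ has Lipschitz constant $CM_{jk}$, we have $\sum_{j,k}M_{jk}\le Cl^5\sqrt n$, and medians are Lipschitz in the maximum norm. So $\mathcal D_n$ and $\rho(\hat\Sigma_n-\Sigma_n)$ change by $O(1/n)$ in $L^q$. In this and the next subsection we may thus assume that $G=G^{[5l]}$, with $\bar f+o(1)$ in place of $\bar f$.

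We suppress $k$ in $\bY_{s,k}$ and introduce the stationary sequences and the layer means
\[
Z_s(t)=\sum_{r=0}^mb_rG(t,\FF_{s-rd}),\qquad\bZ_s(t)=(Z_s(t),Z_{s+k}(t)),\qquad
\gamma_{jk}(t)=\E F_{jk}(\bZ_0(t)).
\]
Since $d=6l$, we have $\E Z_0(t)Z_k(t)=\gamma_k(t)$. Let $\xi$ stand for $Y$ or $Z(t)$, put $\bxi_s=(\xi_s,\xi_{s+k})$, and let $\xi^{[p]}$ be built from $G^{[p]}$. The following facts are immediate from the definitions.
\begin{description}
\item[(F1)] $\|\xi_s\|_q\le C$ and $\|\xi_s-\xi_s^{[p]}\|_q\le C\chi^p$. Two families of variables $\xi_a^{[p]}$ and $\xi_b^{[p]}$ are independent if $\langle a-b\rangle\ge p$ for all $a$ in the first and all $b$ in the second.
\item[(F2)] $\bxi_s$ depends only on the $(m+1)d$ consecutive innovations ending with $\varepsilon_{s+l}$. Resampling $\varepsilon_{s-v}$ changes it by at most $C\pi_v$ in $L^q$, where $\pi_v=\sum_{r=0}^m(\chi^{|v-rd|}+\chi^{|v+k-rd|})$. For each fixed $c>0$, the sum $\sum_v\pi_v^c$ is bounded.
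\item[(F3)] $|\E\bY_s|\le C\lambda^\alpha$ and $\|\bY_s-\E\bY_s-\bZ_s(s/n)\|_2\le C\lambda$.
\end{description}
Every average in the estimator has the form $\sum_sw_sF_{jk}(\bY_s)$. With $N=N_j$, or $N=nh$ for the kernel average, at most $CN$ weights are nonzero, and
\begin{equation}\label{weights}
|w_s|\le C/N,\qquad\sum_s|w_{s+d}-w_s|\le Cd/N\le Cn^{-3/4}.
\end{equation}
For $\mathcal E_{t,\mathcal I}$ the second bound uses that $d$ is divisible by $2$ and $3$.

Propositions \ref{p1}--\ref{p3} deal with the trend and the upper layers. Propositions \ref{p4} and \ref{p5} give the sharp bias and variance bounds for the lowest layer.

\begin{proposition}\label{p1}
For these weights and $0\le j\le J$,
\[
\Big|\sum_sw_s\big(\E F_{jk}(\bY_s)-\gamma_{jk}(s/n)\big)\Big|\le C\tau_j,\qquad\tau_j:=4^{-j}\lambda^{2\alpha}+n^{-3/4}.
\]
\end{proposition}

\begin{proof}
The Hessian of $F_{jk}$ is bounded by $C$ and $\nabla F_{jk}(0)=0$. For $j\ge1$ the Hessian vanishes on $\{|\bz|\le2^{j-1}\}$. Hence (F3), Taylor's formula and Markov's inequality give
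\[
\E F_{jk}(\bY_s)=\gamma_{jk}(s/n)+g(s/n)^\top\E\bY_s+O(4^{-j}\lambda^{2\alpha}+\lambda),
\]
where $g(t)=\E\nabla F_{jk}(\bZ_0(t))$ is bounded and Lipschitz with constant $C$. Put $v_s=w_sg(s/n)$ and $\boldsymbol\mu_s=(\mu(s/n)-\mu(0),\,\mu((s+k)/n)-\mu(0))$. Since $\sum b_r=0$,
\[
\sum_sv_s^\top\E\bY_s=\sum_s\boldsymbol\mu_s^\top\sum_rb_r(v_{s+rd}-v_s).
\]
This is $O(n^{-3/4})$ by \eqref{weights}.
\end{proof}

Call $F\in C^3(\mathbb R^2)$ a tail function of level $M\ge1$ if it vanishes on $\{|\bz|\le M/2\}$, its second derivatives are bounded by $C$, and its third derivatives are bounded by $C/M$. Examples are $F_{jk}$ for $j\ge1$, with $M=M_{jk}$, and $T_M(x,y)=xy-P_M(x,y)$. Let $\Delta_u$ be the forward difference with step $u$.

\begin{proposition}\label{p2}
Let $F$ be a tail function of level $M$, let $g(t)=\E F(\bZ_0(t))$, and suppose that $x=u^2M^\kappa\le1$. Whenever all arguments lie in $[0,1]$, the following hold.
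\begin{itemize}
\item[(i)] $\|(\bZ_0(t+u)-\bZ_0(t))\one_{\mathcal A}\|_2\le CM^{-\kappa}x^{1/2}$ for every event with $\PP(\mathcal A)\le CM^{-q}$.
\item[(ii)] $|\Delta_u^2g(t)|\le CM^{-2\kappa}x$.
\item[(iii)] If $q\ge3$, then $|\Delta_u^3g(t)|\le Cu^2\|\bZ_0(t)\one(|\bZ_0(t)|>M/2)\|_2+CM^{-2\kappa}x^{6/5}$.
\end{itemize}
\end{proposition}

\begin{proof}
Let $u\ne0$, $W=\bZ_0(t)$ and $V=\bZ_0(t+u)-W$. For $|u|\le H\le1$ choose $t'\in[0,1]$ with $|t'-t|=H/2$. Put $V_1=u(\bZ_0(t')-W)/(t'-t)$ and $V_2=V-V_1$. By (L1) and (L2),
\begin{equation}\label{split}
\|V_1\|_q\le C|u|/H,\qquad\|V_2\|_2\le C|u|H .
\end{equation}
As $\PP(\mathcal A)^{1/2-1/q}\le CM^{-\kappa}$, H\"older's inequality with $H=M^{-\kappa/2}$ proves (i).

Now take $\mathcal A=\{|W|+3|V|>M/2\}$. For $0\le r\le3$ we have $\|\bZ_0(t+ru)-W-rV\|_2\le Cu^2$ and
$|\nabla F(W+rV)|\le C|W|\one(|W|>M/2)+C|V|\one_{\mathcal A}$.
Taylor's formula and (i) yield
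\[
|g(t+ru)-\E F(W+rV)|\le Cu^2\|W\one(|W|>M/2)\|_2+CM^{-2\kappa}x^{3/2}.
\]
The first term on the right is at most $CM^{-2\kappa}x$. The second difference of $r\mapsto F(W+rV)$ is bounded by $C|V|^2\one_{\mathcal A}$, so (ii) follows from (i). The third difference is bounded by
\[
C\min\{|V|^2,|V|^3/M\}\one_{\mathcal A}\le C|V_1|^3M^{-1}\one_{\mathcal A}+C|V_2|^2 .
\]
By \eqref{split} with $H=M^{-\kappa/2}x^{1/10}$, its expectation is at most $CM^{-2\kappa}x^{6/5}$. This proves (iii).
\end{proof}

\begin{proposition}\label{p3}
For every fixed $p\ge1$,
\[
\Big\|\max_{t\in\mathcal T}\sum_{k=0}^l\Big|\sum_{j=1}^J\hat\gamma_{jk}(t)+\gamma_{0k}(t)-\gamma_k(t)\Big|\,\Big\|_p=O(u_n+l\lambda^{2\alpha}).
\]
\end{proposition}

\begin{proof}
If $q>18/5$, we may decrease $q$ so that $4/5<\kappa\le4/5+\alpha/5$. Fix $t\in\mathcal T$. For $j\ge1$ write $M=M_{jk}$, $F=F_{jk}$, $x=h_j^2M^\kappa$ and
\[
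S_g=\mathcal E_{t,\mathcal I_{jg}}F(\bY_\cdot)=\sum_sw_sF(\bY_s),\qquad
e_{jk}=\max_g\E|S_g-\gamma_{jk}(t)| .
\]
The indices used satisfy $|s/n-t|\le h_j$. The quantity $\sum_sw_s\gamma_{jk}(s/n)-\gamma_{jk}(t)$ is an average of third differences $\Delta_u^3\gamma_{jk}(t)$ with $|u|\le h_j$. Also $|w|\le C(\lambda/h_j)^{1/2}=C2^{-j}h_j^2$.

\emph{Step 1: the size of a layer.}
Let $\underline\xi=\min\{|\xi_s|,|\xi_{s+k}|\}$. By (F1), $\underline\xi$ is at most $|\xi_s^{[k]}\xi_{s+k}^{[k]}|^{1/2}$ plus a term of $L^q$ norm $C\chi^k$. The square root is bounded in $L^{2q}$, because its two factors are independent. Hence, for every $M'\ge1$,
\begin{equation}\label{minimum}
\|\underline\xi\,\one(|\bxi_s|>M'/2)\|_q\le C(\chi^k+M'^{-1/2}).
\end{equation}
Since $|F(\bxi_s)|\le CM\underline\xi\,\one(|\bxi_s|>M/2)$, H\"older's inequality gives
\begin{equation}\label{size}
e_{jk}\le CM^{-2\kappa}(\chi^k+M^{-1/2}).
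\end{equation}

\emph{Step 2: bias and variance.}
Suppose that resampling $\varepsilon_{s-v}$ changes a variable $\zeta_s$ by at most $\theta_v$ in $L^2$, for all $s$ with $w_s\neq0$. The inequalities of Efron--Stein and Young give
\begin{equation}\label{ES}
\sd\Big(\sum_sw_s\zeta_s\Big)\le|w|\sum_v\theta_v .
\end{equation}
The function $F$ has Lipschitz constant $CM$ and vanishes on $\{|\bz|\le M/2\}$. By (F2) and H\"older's inequality we can therefore take $\theta_v=CM^{1-\kappa}\pi_v$ for $\zeta_s=F(\bxi_s)$. Thus $\sd(S_g)\le C(1+k)^4M^{-2\kappa}x$. Together with Propositions \ref{p1} and \ref{p2}(ii), this proves
\begin{equation}\label{ejk}
e_{jk}\le a_{jk}+C\tau_j+C(1+k)^4M^{-2\kappa}x^\nu
\end{equation}
with $a_{jk}=0$ and $\nu=1$ when $x\le1$. For $x>1$, \eqref{ejk} follows from \eqref{size} for every $\nu\ge1$. We use this version if $q<18/5$.

\emph{Step 3: a refinement for $q\ge18/5$.}
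We show that \eqref{ejk} holds with $\nu=1+\alpha/5$ and numbers $a_{jk}\ge0$ satisfying $\sum_{j,k}a_{jk}\le Cu_n$. Let $x\le1$ and $\zeta_s=F(\bY_s)-F(\bZ_s(t))$. By (F3), Proposition \ref{p2}(i) and $\lambda\le h_j^2=M^{-\kappa}x$,
\[
\|\zeta_s\|_2\le CM\big(M^{-\kappa}x^{1/2}+\lambda+\lambda^\alpha M^{-\kappa}\big)\le CM^{1-\kappa}x^{\alpha/2}.
\]
So \eqref{ES} applies with $\theta_v=CM^{1-\kappa}x^{\alpha/4}\pi_v^{1/2}$, and $\sd(\sum w_s\zeta_s)$ is absorbed by the last term of \eqref{ejk}. So is the second term in Proposition \ref{p2}(iii).

It remains to treat the first term in Proposition \ref{p2}(iii) and $\sd(\sum w_sF(\bZ_s(t)))$. Let $W=\bZ_0(t)$, let $W^{(v)}$ arise by resampling $\varepsilon_{-v}$, and put
\[
\vartheta_j=M_{jk}^\kappa\|W\one(|W|>M_{jk}/2)\|_2,\qquad
\theta_{jv}=M_{jk}^{\kappa-1}\|F_{jk}(W)-F_{jk}(W^{(v)})\|_2 .
\]
Since $4(1-\kappa)\le4/5$, the two remaining terms are bounded by
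\[
a_{jk}=C\lambda^{2/5}2^{j(4/5-\kappa)}\Big\{(1+k)^{-4\kappa}\vartheta_j+(1+k)^{4/5}\sum_v\theta_{jv}\Big\}.
\]
Summing a geometric series gives $\sum_jM_{jk}^{2\kappa}\one(y>M_{jk}/2)\le Cy^{q-2}$ for $y\ge0$. It follows that $\sum_j\vartheta_j^2\le C$. It also follows that, for $\bz=(z_1,z_2)$ and $\bz'$ in $\mathbb R^2$,
\begin{align*}
\sum_{j\ge1}M_{jk}^{2\kappa-2}|F_{jk}(\bz)-F_{jk}(\bz')|^2&\le C|\bz-\bz'|^2(|\bz|+|\bz'|)^{q-2},\\
\sum_{j\ge1}M_{jk}^{2\kappa-2}F_{jk}(\bz)^2&\le C\min\{z_1^2,z_2^2\}\,|\bz|^{q-2}\one(|\bz|>M_{0k}).
\end{align*}
Take expectations, using (F2) in the first line and \eqref{minimum} in the second. We obtain
\[
\Big(\sum_j\theta_{jv}^2\Big)^{1/2}\le C\min\{\pi_v,(1+k)^{-2}\}\le C\pi_v^{1/20}(1+k)^{-19/10}.
\]
The Cauchy--Schwarz inequality in $j$ now gives
\[
\sum_{j,k}a_{jk}\le C\lambda^{2/5}\Big(\sum_{j=1}^J4^{j(4/5-\kappa)}\Big)^{1/2}\sum_k(1+k)^{-11/10}\le Cu_n .
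\]

\emph{Step 4: summation.}
In both cases $\kappa\le1$, $\nu\le6/5$ and $a:=\nu(\kappa+4/5)-2\kappa>0$. By \eqref{size} and \eqref{ejk},
\[
e_{jk}\le a_{jk}+C\tau_j+C\min\big\{(1+k)^9\lambda^{2\nu/5}2^{aj},\ \chi^k2^{-2\kappa j}+2^{-(2\kappa+1/2)j}\big\}.
\]
For fixed $a,b>0$ we have $\sum_j\min\{y2^{aj},y'2^{-bj}\}\le Cy^{b/(a+b)}y'^{\,a/(a+b)}$. With $b=2\kappa$ this gives a contribution $C(1+k)^9\chi^{ck}\lambda^\beta$. With $b=2\kappa+1/2$ it gives $C(1+k)^9\lambda^{\beta'}$ for some $\beta'>\beta$. Summing over $k\le l$ yields
\begin{equation}\label{sume}
\sum_{k=0}^l\sum_{j=1}^Je_{jk}\le C(u_n+l\lambda^{2\alpha}).
\end{equation}
The layers above $J$ contribute
\begin{equation}\label{top}
\sum_k\Big|\gamma_k(t)-\sum_{j=0}^J\gamma_{jk}(t)\Big|=\sum_k|\E T_{M_{Jk}}(\bZ_0(t))|\le Cl\lambda^\kappa\le Cu_n,
\end{equation}
because $4^{J+1}\lambda>1$ and $\kappa>\beta$.

\emph{Step 5: medians.}
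The index sets of $S_1,\dots,S_K$ are at least $N_j$ apart, so these variables are independent by (F2). If their median deviates from $\gamma_{jk}(t)$ by more than $ye_{jk}$, then at least $K/2$ of them do. By Markov's inequality this has probability at most $(4/y)^{K/2}$. There are at most $n\le e^K$ triples $(t,j,k)$. Hence $\zeta=\max_{t,j,k}|\hat\gamma_{jk}(t)-\gamma_{jk}(t)|/e_{jk}$, with $0/0=0$, satisfies $\PP(\zeta>y)\le(4e^2/y)^{K/2}$. Thus $\|\zeta\|_p=O(1)$, and the assertion follows from \eqref{sume} and \eqref{top}.
\end{proof}

\begin{proposition}\label{p4}
At interior points,
\[
\Big|\sum_{k=0}^lc_k\big(\E\hat\gamma_{0k}(t)-\gamma_{0k}(t)\big)\Big|
\le(2+o(1))D(\bar fl)^{1/2}h^2\Big(1-\frac{I_2}{I_1}\Big)+C(u_n+l\lambda^{2\alpha}).
\]
At boundary points the first term on the right can be replaced by $Cl^{1/2}n^{-2/5}$.
\end{proposition}

\begin{proof}
Write $G_k=G(t,\FF_k)$. A Lipschitz map into a Hilbert space is differentiable almost everywhere. So for almost all $t$ the second derivative $\ddot G_k$ exists, $\|\ddot G_k\|_2\le D$, and
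\[
\gamma_k''(t)=\E\ddot G_0G_k+2\E\dot G_0\dot G_k+\E G_0\ddot G_k .
\]
Since $G_k^{[k]}$ is centered and independent of $\FF_0$, the first term is $O(\chi^k)$. In the second term, replace $\dot G_k$ by a difference quotient with step $H=\chi^{k/2}/2$. The same independence gives the bound $C(H+\chi^k/H)\le C\chi^{k/2}$. For the third term, stationarity and (L4) give
\[
\Big|\sum_kc_k\E G_0\ddot G_k\Big|=\Big|\E\Big(\ddot G_0\sum_kc_kG_{-k}\Big)\Big|\le D\big((\bar f+o(1))(4l+1)\big)^{1/2}.
\]
Hence the derivative of $\sum_kc_k\gamma_k$ has Lipschitz constant $(2+o(1))D(\bar fl)^{1/2}$.

By Proposition \ref{p1} we may replace $\E\hat\gamma_{0k}(t)$ by $\sum_sw_s\gamma_{0k}(s/n)$. At interior points this sum equals $I_1^{-1}\int\varphi(y)\gamma_{0k}(t+hy)\,dy+O(1/(nh))$. Write $\gamma_{0k}=\gamma_k-g_k$ with $g_k(t)=\E T_{M_{0k}}(\bZ_0(t))$. By \eqref{recovery}, the functions $\gamma_k$ produce the first term of the assertion. As $\varphi$ is even, the bias of $g_k$ is an integral of second differences. By Proposition \ref{p2}(ii), these biases sum to at most $Ch^2\sum_{k\le l}(1+k)^{-4\kappa}\le Cu_n$.

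At boundary points the bias is an average of third differences with steps $O(n^{-1/5})$. The same two bounds on second differences give the assertion.
\end{proof}

\begin{proposition}\label{p5}
For arbitrary weights supported on $\{s:|s/n-t|\le C\lambda^{1/5}\}$,
\[
\Var\Big(\sum_sw_s\sum_{k=0}^lc_kF_{0k}(\bY_{s,k})\Big)\le\Big(1+\frac2m+o(1)\Big)4\bar f^2\,l\,|w|^2 .
\]
\end{proposition}

\begin{proof}
Put $U_a^k=\psi_{M_{0k}}(Y_a)$ and $\Gamma_{ab}=\E Z_a(t)Z_b(t)$. By (F1), both $\Cov(U_a^k,U_b^{k'})$ and $\Gamma_{ab}$ are $O(\chi^{\langle a-b\rangle})$. Both vanish if $|a-b|\ge(m+1)d$. For the indices that occur,
\[
|\E U_a^k|\le C\big(\lambda^\alpha+(1+k)^{-4}\big),\qquad
\|U_a^k-Z_a(t)\|_2\le Cz_k,\quad z_k:=\lambda^{\alpha/5}+(1+k)^{-4\kappa}.
\]
Centering the two factors in $F_{0k}(\bY_{s,k})=U_s^kU_{s+k}^k$ changes the statistic by a constant and by linear terms. Their standard deviation is at most $C|w|\sum_k(\lambda^\alpha+(1+k)^{-4})\le C|w|$. We may therefore center all factors.

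Let $(a,b,a',b')=(s,s+k,s',s'+k')$. We claim that
\begin{equation}\label{wick}
\Cov(U_a^kU_b^k,U_{a'}^{k'}U_{b'}^{k'})=\Gamma_{aa'}\Gamma_{bb'}+\Gamma_{ab'}\Gamma_{ba'}+R_{sk,s'k'},\qquad
\sup_s\sum_{k,s',k'}|R_{sk,s'k'}|=o(l).
\end{equation}
Only $|s-s'|\le(m+1)d$ contributes. The covariance on the left is the sum of two products of covariances and a fourth cumulant.

The first product differs from $\Gamma_{aa'}\Gamma_{bb'}$ by at most
\[
C(z_k+z_{k'})^{1/2}\chi^{(\langle a-a'\rangle+\langle b-b'\rangle)/2}.
\]
The second product satisfies the same bound with $a'$ and $b'$ exchanged. In each case the sum of the two distances is at least $|k-k'|$. Summing over $s'$ gives $C(z_k+z_{k'})^{1/2}\chi^{|k-k'|/4}$, and summing over $k,k'$ gives $C\sum_kz_k^{1/2}=o(l)$.

For the cumulant, let $\Delta$ be the largest distance $\langle\cdot\rangle$ between two of the four indices. Then $\Delta\ge\max\{k,k',\langle s-s'\rangle\}$. The indices split into two nonempty groups at distance at least $p=\lceil\Delta/3\rceil$. By (F1) the cumulant vanishes when $Y$ is replaced by $Y^{[p]}$. Each factor is bounded by $C(1+\Delta)^4$, so multilinearity bounds the cumulant by $C(1+\Delta)^{12}\chi^{\Delta/3}$. The sum of these bounds over $k,s',k'$ is $O(1)$. This proves \eqref{wick}.

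By symmetry and $2|w_sw_{s'}|\le w_s^2+w_{s'}^2$, the remainders in \eqref{wick} contribute $o(l)|w|^2$ to the variance. The main terms contribute $2\tr(Q\Gamma Q\Gamma)$, where $Q$ is the symmetric matrix of the quadratic form $\sum_{s,k}w_sc_ky_sy_{s+k}$. Its Frobenius norm satisfies $\|Q\|_F^2\le(2l+1)|w|^2$.

By (L4), $\Gamma\le(\bar f+o(1))\Phi$ in the order of positive semidefinite matrices, where $\Phi$ is the covariance matrix of unit white noise passed through the filter $(b_r)$. The nonzero entries of $\Phi$ are $\Phi_{a,a+ud}=\phi_u$, with $\phi_0=1$ and $\phi_u=-b_0^2|u|/m^2$ for $1\le|u|\le m$. Since $Q_{ab}=0$ for $|a-b|>l$ and $2l<d$,
\[
\tr(Q\Phi Q\Phi)=\sum_u\phi_u^2\sum_{a,b}Q_{ab}Q_{a+ud,b+ud}\le\Big(1+\frac2m\Big)\|Q\|_F^2 .
\]
Finally, $\tr(Q\Gamma_1Q\Gamma_2)$ is increasing in each of the positive semidefinite matrices $\Gamma_1,\Gamma_2$, and the assertion follows.
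\end{proof}

\subsection{Proof of Theorems \ref{thm1} and \ref{thm2}: upper bounds}

We first show that
\begin{equation}\label{oper}
\rho(\hat\Sigma_n-\Sigma_n)\le(1+o(1))\mathcal D_n+Cn^{-2/5}.
\end{equation}
Delete the entries of $\Sigma_n$ outside the band, and replace the others by the linear interpolant of $\gamma_{|a-b|}$ on $\mathcal T$, evaluated at $(a+b)/(2n)$. The row sums of the change are at most $C(\chi^l+l^2/n+ln^{-2/5}\log^{-2}n)\le Cn^{-2/5}$.

The remaining error has entries $\sum_{t\in\mathcal T}\Lambda_t((a+b)/(2n))E^t_{ab}$. Here the $\Lambda_t$ are the hat functions of the grid, and $E^t$ is a symmetric banded Toeplitz matrix with $\rho(E^t)\le\mathcal D_n$. Replacing $\Lambda_t((a+b)/(2n))$ by $(\Lambda_t(a/n)\Lambda_t(b/n))^{1/2}$ changes the row sums by at most $Cl^3n^{-4/5}\mathcal D_n$. The resulting matrix is $\sum_tH_tE^tH_t$ with diagonal matrices satisfying $\sum_tH_t^2=I$. Its norm is at most $\mathcal D_n$, which proves \eqref{oper}.

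Next consider the random part of the lowest layer,
\[
\Xi(t,\omega)=\sum_kc_k\big(\hat\gamma_{0k}(t)-\E\hat\gamma_{0k}(t)\big).
\]
It is a trigonometric polynomial of degree $l$ in $\omega$. Its supremum is therefore at most $1+O(1/l)$ times its maximum over $l^2$ equally spaced frequencies.

The weights are supported in an interval of length $CN$, where $N=nh$ or $N=N_0$. Cut this interval into alternating long and short blocks of lengths $l^2$ and $(m+1)d$. By (F2), the sums over long blocks are independent, and so are the sums over short blocks. Each block sum is bounded by $b=Cl^{11}/N$. By Proposition \ref{p5}, the long blocks have total variance at most $(1+2/m+o(1))4\bar f^2l|w|^2$, and the short blocks have total variance $O(1/N)$.

By Bernstein's inequality, a sum of independent centered variables bounded by $b$, with variance at most $v$, exceeds $\sqrt{2vy}+by$ in absolute value with probability at most $2e^{-y}$. The maximum of $\mathcal N\ge2$ such sums thus has $L^q$ norm at most
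\[
\sqrt{2v\log\mathcal N}+C\sqrt v+Cb\log\mathcal N .
\]
For the boundary points, $\mathcal N=O(\log^4n)$, and we obtain $O(n^{-2/5}\sqrt{l\log\log n})=o(r_n^*)$. For the interior points, $\log\mathcal N=(1/5+o(1))\log n$ and $|w|^2=(1+o(1))I_2/(I_1^2nh)$. The short blocks contribute $o(r_n^*)$. Combining this with Propositions \ref{p3} and \ref{p4} gives
\begin{equation}\label{final}
\begin{split}
\|\mathcal D_n\|_q\le{}&2D(\bar fl)^{1/2}h^2\Big(1-\frac{I_2}{I_1}\Big)
+\Big(1+\frac2m\Big)^{1/2}\frac{2\bar f}{I_1}\Big(\frac{2I_2l\lambda}{5h}\Big)^{1/2}\\
&+o(r_n^*)+C(u_n+l\lambda^{2\alpha}).
\end{split}
\end{equation}
The right side is $O(\bar r_n)$. By \eqref{oper} this proves the upper bound in Theorem \ref{thm2}.

Under the conditions of Theorem \ref{thm1} we have $u_n+l\lambda^{2\alpha}=o(r_n^*)$ and
\[
h=h_*:=\Big(\frac{2\bar f\lambda}{5I_2D^2}\Big)^{1/5}.
\]
The second term in \eqref{final} then equals $(1+2/m)^{1/2}\,2D(\bar fl)^{1/2}h_*^2I_2/I_1$. Since
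\begin{equation}\label{const}
2D(\bar fA_\chi\log n)^{1/2}h_*^2=C^*r_n^*,
\end{equation}
the bound for the estimator follows. Letting $m\to\infty$ gives $\limsup\mathcal R_n/r_n^*\le C^*$. \hfill$\Box$

\subsection{Proof of Theorems \ref{thm1} and \ref{thm2}: lower bounds}

We give one construction for each term of \eqref{rate}. All three apply to every $q>2$ and $\alpha\in(0,1]$. In the first two, $\mu=0$, and for a given $h$ we use $V=\lfloor1/(4a_0h)\rfloor$ disjoint subintervals of $(0,1]$ of length $4a_0h$. Their midpoints are $t_v$, and $\varphi_v(t)=\varphi((t-t_v)/h)$.

\medskip\noindent\emph{(i) The Gaussian term.}
Fix $c\in(0,1)$, and let $h=ch_*$ and $L=\lceil A_\chi\log n\rceil$. For standard normal innovations and $\theta\in\{-1,1\}^V$ define
\[
G_\theta(t,\FF_i)=s_n\varepsilon_i+Dh^2\sum_v\theta_v\varphi_v(t)\,\frac1{\sqrt L}\sum_{u=1}^L\varepsilon_{i-u},\qquad
s_n=\bar f^{1/2}-Dh^2\sqrt L\,\|\varphi\|_\infty .
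\]
Conditions (L2) and (L4) hold by construction. Conditions (L1) and (L3) hold for large $n$, by the choice of $B$ and because $h^2/\sqrt L=o(n^{-2/5})=o(\chi^L)$.

The observations in different intervals are independent. Those in interval $v$ form the vector $s_n(I+\theta_vW_v)\boldsymbol\varepsilon_v$, where $\boldsymbol\varepsilon_v$ is standard normal and $W_v$ is strictly lower triangular, with
\[
\rho(W_v)=o(1),\qquad\|W_v\|_F^2=(1+o(1))\frac{D^2I_2nh^5}{\bar f}=\Big(\frac{2c^5}5+o(1)\Big)\log n .
\]
Let $p_\pm$ be the density of $(I\pm W_v)\boldsymbol\varepsilon_v$, let $p_0$ be the standard normal density, and put $\ell_\pm=\log(p_\pm/p_0)$. The matrix $\tilde W_\pm=(I\pm W_v)^{-1}-I$ is strictly lower triangular, with $\rho(\tilde W_\pm)=o(1)$ and $\|\tilde W_\pm\|_F=(1+o(1))\|W_v\|_F$. We have $2\ell_\pm(y)=|y|^2-|(I+\tilde W_\pm)y|^2$. Under $p_0$, therefore, $\ell_\pm$ has mean $-\|\tilde W_\pm\|_F^2/2$ and variance $O(\log n)$. By Jensen's inequality, the Bayes error for the sign $\theta_v$ is
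\[
\frac12\int\min\{p_+,p_-\}\ge\frac12\exp\Big(\int\min\{\ell_+,\ell_-\}\,p_0\Big)\ge n^{-c^5/5-o(1)} .
\]
Under the uniform prior, any procedure thus recovers all signs with probability at most $(1-n^{-c^5/5-o(1)})^V$. This tends to zero, since $V=n^{1/5-o(1)}$.

Let $y_v$ be the unit vector that is constant and positive on the $L^2$ indices nearest to $nt_v$ and zero elsewhere. Then
\[
y_v^\top\Sigma_ny_v=s_n^2\big(1+|W_v^\top y_v|^2\big)+2\theta_vs_n^2\,y_v^\top W_vy_v,
\]
and, by \eqref{const},
\[
2s_n^2\,y_v^\top W_vy_v=(2+o(1))D(\bar fL)^{1/2}h^2=(c^2+o(1))C^*r_n^* .
\]
Given $\tilde\Sigma$, estimate $\theta_v$ by the sign of $y_v^\top\tilde\Sigma y_v-s_n^2(1+|W_v^\top y_v|^2)$. One wrong sign forces $\rho(\tilde\Sigma-\Sigma_n)\ge(c^2+o(1))C^*r_n^*$. Letting $c\uparrow1$ gives $\liminf\mathcal R_n/r_n^*\ge C^*$ and completes the proof of Theorem \ref{thm1}.

\medskip
For the other two terms it suffices to verify (M) and (L1)--(L3) with some constants independent of $n$. Multiplying the observations by a small fixed number then places the models in $\mathcal P$. Below, $(\xi_i)$ is standard Gaussian white noise, independent of all other variables, and the innovation $\varepsilon_i$ encodes all variables drawn at time $i$.

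\medskip\noindent\emph{(ii) The moment term.}
Let $h=(c\lambda)^{(q-2)/(5q-2)}$ and $p=h^{4q/(q-2)}$, so that $nhp=c\log n$. Let the $\zeta_i$ be independent, equal to $\pm p^{-1/q}$ with probability $p/2$ each, and zero otherwise. Then $\|\zeta_i\|_q=1$ and $\|\zeta_i\|_2=h^2$. Hence the filters
\[
G_\theta(t,\FF_i)=\xi_i+\Big(1+\sum_v\theta_v\varphi_v(t)\Big)\zeta_i,\qquad\theta\in\{0,1\}^V,
\]
satisfy (L1)--(L3). All $\zeta_i$ in a given interval vanish with probability at least $n^{-10a_0c}$, independently across intervals. For small $c$ such an interval therefore exists with probability tending to one. Let $v$ be the first one.

Give $\theta$ the uniform prior, and condition on $(\xi_i)$, $(\zeta_i)$ and all coordinates of $\theta$ except $\theta_v$. The data are then fixed, while $\theta_v$ is still uniform. Its two values give variances at the index nearest to $nt_v$ that differ by $(3+o(1))h^4$. Every estimator thus has error at least $h^4=(c\lambda)^\beta$ with probability at least $1/2-o(1)$.

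\medskip\noindent\emph{(iii) The trend term.}
Let $L=\lfloor c\log n\rfloor$ and $\delta=(L/n)^\alpha$, with $c$ so small that $\delta\le\chi^{4L}$ for large $n$. For independent Bernoulli variables $\zeta_i$ with mean $1/L$ put
\[
S_i=\delta\max_{0\le u\le4L}\zeta_{i-u}\Big(1-\frac{|u-2L|}{2L}\Big),\qquad X_i=S_i+\xi_i .
\]
These data have two descriptions. In the first, the trend is constant and the errors are $\xi_i+S_i-\E S_i$. The errors are stationary, and (L3) holds because $\delta_q(u)\le\delta\le\chi^u$ for $1\le u\le4L$ and $\delta_q(u)=0$ for $u>4L$.

In the second, we condition on $(\zeta_i)$. The errors are then $\xi_i$, and the trend is the linear interpolant of $(S_i)$. It satisfies
\[
|\mu(t)-\mu(s)|\le\delta\min\{1,n|t-s|/L\}\le|t-s|^\alpha .
\]
So the law of the data in the first model is a mixture of laws of admissible models with $\Sigma_n=I$.

The sum $S_1+\dots+S_L$ is zero with probability at least $(1-1/L)^{5L}$. It is at least $L\delta/2$ if $\zeta_a=1$ for some $-2L<a\le-L$, an event of probability at least $1-e^{-1}$. Its variance is therefore at least $c'L^2\delta^2$ for some $c'>0$, and the two covariance matrices are at distance at least $c'L\delta^2$. Every estimator misses one of them by $c'L\delta^2/2$ with probability at least $1/2$. Since $L\delta^2$ is of order $\lambda^{2\alpha}\log n$, the proof of Theorem \ref{thm2} is complete. \hfill$\Box$

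\subsection{Proof of Corollary \ref{cor} and Theorem \ref{thm3}}

We return to the original filter $G$, and constants may now depend on $\eta$. If $\rho(\hat\Sigma_n-\Sigma_n)\le\eta/2$, then $\rho(\hat\Sigma_n^{-1}-\Sigma_n^{-1})\le2\eta^{-2}\rho(\hat\Sigma_n-\Sigma_n)$. This proves the corollary.

Let $\Gamma$ be the covariance matrix of $(X_{n-1},\dots,X_1)$ and $\mathbf g$ the vector of covariances of these variables with $X_n$, so that $\Gamma\mathbf a=\mathbf g$. We use the conjugation argument of Combes and Thomas (1973). For $\Theta=\operatorname{diag}(e^{cs})_{s<n}$ and small $c>0$, \eqref{decay} gives
\[
\rho(\Theta\Gamma\Theta^{-1}-\Gamma)\le C\sum_{k\ge1}\chi^k(e^{ck}-1)\le\eta/2,\qquad|\Theta\mathbf g|\le C .
\]
Hence $|\Theta\mathbf a|\le C$, and so $|a_s|\le Ce^{-cs}$.

Let primes denote restriction to the first $l^2$ coordinates. Then $|\Gamma'\mathbf a'-\mathbf g'|=O(1/n)$. The matrix and the right side of the system defining $\hat{\mathbf a}$ differ from $\Gamma'$ and $\mathbf g'$ by at most $\mathcal D_n+C(\chi^l+l^4/n)$, in operator norm and Euclidean norm respectively. Part (a) now follows from \eqref{final} and (E1). In particular, $\sum_ss|\hat a_s|\le C+l^3|\hat{\mathbf a}-\mathbf a|=O_\PP(1)$.

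For (b) write
\[
\hat X_n^{\rm Pred}-X_n^{\rm Pred}
=\Big(1-\sum_s\hat a_s\Big)(\hat\mu-\mu(1))+\sum_s\hat a_s\big(\mu(1-\tfrac sn)-\mu(1)\big)+\sum_s(\hat a_s-a_s)\epsilon_{n-s}.
\]
The first two terms are $O_\PP(1)|\hat\mu-\mu(1)|$ and $O_\PP(n^{-\alpha})$. In the last term, drop the indices $s>l^2$ and replace $\epsilon_{n-s}$ by $G^{[5l]}(1-s/n,\FF_{n-s})$. This costs $O_\PP(1/n)$. The new variables have a covariance matrix of bounded norm. They are independent of $\hat{\mathbf a}$, which uses only observations with index at most $n-n^{3/4}$. The conditional second moment of the sum is thus at most $C|\hat{\mathbf a}-\mathbf a|^2$, and the last term is $O_\PP(\bar r_n)$.

If $\mu'$ is Lipschitz, the second term is $O_\PP(1/n)$, and $\mathcal E_{1,\mathcal I_0}X$ has bias and standard deviation $O(n^{-2/5})$. This proves the last assertion. \hfill$\Box$

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

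Boucheron, S., Lugosi, G. and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.

Cai, T. T., Ren, Z. and Zhou, H. H. (2013). Optimal rates of convergence for estimating Toeplitz covariance matrices. \emph{Probab. Theory Related Fields} 156, 101--143.

Combes, J. M. and Thomas, L. (1973). Asymptotic behaviour of eigenfunctions for multiparticle Schr\"odinger operators. \emph{Comm. Math. Phys.} 34, 251--270.

Cui, Y., Levine, M. and Zhou, Z. (2020). Estimation and inference of time-varying auto-covariance under complex trend: a difference-based approach. arXiv:2003.05006.

Dahlhaus, R. (1997). Fitting time series models to nonstationary processes. \emph{Ann. Statist.} 25, 1--37.

Dette, H. and Wu, W. (2020). Prediction in locally stationary time series. arXiv:2001.00419.

Devroye, L., Lerasle, M., Lugosi, G. and Oliveira, R. I. (2016). Sub-Gaussian mean estimators. \emph{Ann. Statist.} 44, 2695--2725.

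Ding, X. and Zhou, Z. (2020). Estimation and inference for precision matrices of nonstationary time series. \emph{Ann. Statist.} 48. arXiv:1803.01188.

Ding, X. and Zhou, Z. (2023). Autoregressive approximations to nonstationary time series, with inference and applications. \emph{Ann. Statist.} 51. arXiv:2112.00693.

Donoho, D. L. (1994). Asymptotic minimax risk for sup-norm loss: solution via optimal recovery. \emph{Probab. Theory Related Fields} 99, 145--170.

Hall, P., Kay, J. W. and Titterington, D. M. (1990). Asymptotically optimal difference-based estimation of variance in nonparametric regression. \emph{Biometrika} 77, 521--528.

Korostelev, A. P. (1993). An asymptotically minimax regression estimator in the uniform norm up to exact constant. \emph{Theory Probab. Appl.} 38, 737--743.

Leonov, S. L. (1997). On the solution of an optimal recovery problem and its applications in nonparametric regression. \emph{Math. Methods Statist.} 6, 476--490.

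Leonov, S. L. (1999). Remarks on extremal problems in nonparametric curve estimation. \emph{Statist. Probab. Lett.} 43, 169--178.

McMurry, T. L. and Politis, D. N. (2010). Banded and tapered estimates for autocovariance matrices and the linear process bootstrap. \emph{J. Time Series Anal.} 31, 471--482.

Nemirovsky, A. S. and Yudin, D. B. (1983). \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley.

Wang, L., Brown, L. D., Cai, T. T. and Levine, M. (2008). Effect of mean on variance function estimation in nonparametric regression. \emph{Ann. Statist.} 36, 646--664.

Wu, W. B. (2005). Nonlinear system theory: another look at dependence. \emph{Proc. Natl. Acad. Sci. USA} 102, 14150--14154.

Wu, W. B. and Pourahmadi, M. (2009). Banding sample autocovariance matrices of stationary processes. \emph{Statist. Sinica} 19, 1755--1768.

Xiao, H. and Wu, W. B. (2012). Covariance matrix estimation for stationary time series. \emph{Ann. Statist.} 40, 466--493.

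Xu, H., Guerrier, S., Li, R. and Ke, Y. (2026). On tail-robust autocovariance matrix estimation for high-dimensional and potentially nonstationary time series. arXiv:2609.04418.

Zhou, Z. and Wu, W. B. (2009). Local linear quantile estimation for nonstationary time series. \emph{Ann. Statist.} 37, 2696--2729.
\par}

\end{document}
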